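\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{An Optimal Matrix-Vector Method for Random Unimodular Quadratic Programs With Performance Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study unimodular quadratic programs (UQPs) whose matrix has Haar-distributed eigenvectors and a general prescribed spectrum. We determine the best asymptotic objective value that can be reached with a bounded number of matrix-vector products. It is the value of a control problem for a martingale in the unit disc. A new \emph{incremental method} attains this value to any fixed accuracy in quadratic time, and no method with a bounded number of products exceeds it, whatever other computation it performs. We also bound the true optimum in terms of the spectrum, by means of an asymptotic version of Gordon's inequality for complex Gaussian matrices. For every spectrum in our model, the incremental method obtains at least $89\%$ of the largest possible improvement over a random code. For the uniform spectrum, which Ragi, Chong, and Mittelmann used as a benchmark, it obtains at least $99\%$ of the optimal value, while dominant-eigenvector matching obtains less than $94\%$.
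\end{abstract}

\section{INTRODUCTION}
Radar code design and steering-vector estimation lead to the unimodular quadratic program (UQP) \cite{SS}. Given a Hermitian matrix $\bs R$ of size $N$, and writing $\Omega$ for the complex unit circle, the problem is to attain
\begin{equation}\label{eq:uqp}
V_{opt}=\max_{\bs s\in\Omega^N}\ \bs s^H\bs R\bs s .
\end{equation}
For positive semidefinite $\bs R$, semidefinite relaxation guarantees a fraction $\pi/4$ of the optimum \cite{ZH,SZY}, and a better worst-case constant is NP-hard to achieve \cite{BRS}.

Ragi, Chong, and Mittelmann \cite{RCM} looked for cheaper methods. They tested their heuristics on matrices with random eigenvectors and uniformly distributed eigenvalues. Copying the phases of the dominant eigenvector gave about $90\%$ of the upper bound $\lambda_NN$, where $\lambda_N$ is the largest eigenvalue. This was far above their spectral guarantee, and they left a tighter analysis for future work. The experiments do not reveal whether the missing $10\%$ is due to the method or to the upper bound. Two questions therefore arise. What is the best value that a fast method can reach for a given spectrum, and how close is that value to $V_{opt}$? We answer the first question exactly for methods based on a bounded number of matrix-vector products. For the spectrum used in \cite{RCM}, we answer the second to within one percent.

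Bold letters denote vectors and matrices, $j$ is the imaginary unit, and $\mathbb D$ is the closed unit disc. We identify $\mathbb C^N$ with $\mathbb R^{2N}$. Thus $\bs R$ is also a real symmetric matrix, and multiplication by $j$ is a real matrix $\bs J$. For a real square matrix, $\tau$ is the trace divided by the size. A real matrix is \emph{local} if it is block diagonal, with one $2\times2$ block for each complex coordinate. A standard complex Gaussian has independent real and imaginary parts of variance $1/2$. Limits of random quantities are in probability as $N\to\infty$, and ``with high probability'' means with probability tending to one.

The closest earlier results concern spin glasses with Gaussian couplings. Subag \cite{Subag} and Montanari \cite{Mont} introduced the idea of building a solution from small orthogonal increments. El Alaoui, Montanari, and Sellke \cite{AMS} expressed the resulting value as a stochastic control problem, and Jekel, Sandhu, and Shi \cite{JSS} analyzed a related method using free probability. Huang and Sellke \cite{HS} proved a matching limit for algorithms that are Lipschitz in the couplings. They and Sun announced a control formula for perceptron models \cite{HSS}. Sandhu and Shi \cite{SaSh} bounded the value of processes with high-entropy steps, and Celentano, Montanari, and Wu \cite{CMW} reduced Lipschitz first-order methods to message passing. A Gaussian Hermitian matrix, however, has a semicircular spectrum. For general spectra and real binary variables, the free energy was found at high temperature in \cite{FW}, and a recent preprint \cite{OAI} gives a variational formula at all temperatures. To our knowledge, the algorithmic limit for a general spectrum has not been determined before. Our converse also needs no continuity assumption on the method.

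Section~\ref{sec:limit} describes the model and states the main theorem. Section~\ref{sec:method} presents the incremental method, and Section~\ref{sec:converse} proves its optimality. Section~\ref{sec:upper} bounds $V_{opt}$. Section~\ref{sec:examples} derives explicit guarantees, and Section~\ref{sec:conclusion} concludes. Two lemmas are proved in the appendices.

\section{THE PERFORMANCE LIMIT FOR A GIVEN SPECTRUM}\label{sec:limit}
Throughout, $\bs R=\bs U\,\mathrm{diag}(\lambda_1,\ldots,\lambda_N)\,\bs U^H$, where $\bs U$ is a Haar unitary matrix and $0\le\lambda_1\le\cdots\le\lambda_N\le1$. The empirical distribution of the eigenvalues converges to a law $\mu$ with mean $\bar\lambda$. We assume that $1$ belongs to the support of $\mu$ and that $\mu(\{1\})=0$. The interval $[0,1]$ is a normalization, since shifting and rescaling $\bs R$ does not change the maximizers of (\ref{eq:uqp}). Random eigenvalues independent of $\bs U$ are handled by conditioning.

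We often use concentration on the unitary group \cite{MM}: a real function of $\bs U$ that is $L$-Lipschitz in the Frobenius norm deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2/L^2}$, where $c>0$ is universal.

The spectrum enters our results through the curve
\begin{equation}\label{eq:h}
h(\rho)=\inf_{\omega>1}\Big\{\omega-\frac{1-\rho}{G(\omega)}\Big\},\qquad
G(\omega)=\int\frac{d\mu(\lambda)}{\omega-\lambda},\qquad 0\le\rho\le1 .
\end{equation}

\begin{lemma}\label{lem:h}
The function $h$ is continuous, concave, and nondecreasing, with $h(0)=\bar\lambda$ and $h(1)=1$. It lies strictly above its chord on $(0,1)$. For $\rho\in(0,1)$ and $\eta>0$, there is a real polynomial $a$ such that
\begin{equation}\label{eq:a}
\int a\,d\mu=1,\qquad \int a^2d\mu=\frac1{1-\rho},\qquad
(1-\rho)\int\lambda a^2d\mu\ge h(\rho)-\eta .
\end{equation}
\end{lemma}

\begin{IEEEproof}
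Jensen's inequality gives $\omega-1/G(\omega)\ge\bar\lambda$, with equality in the limit $\omega\to\infty$. Hence $h(0)=\bar\lambda$, and clearly $h(1)=1$. As an infimum of increasing affine functions, $h$ is nondecreasing, concave, and upper semicontinuous. It is therefore continuous on $[0,1]$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\Big|\int a\,d\mu\Big|^2\le G(\omega)\int(\omega-\lambda)|a|^2d\mu .
\end{equation}
So any $a$ with the first two properties in (\ref{eq:a}) satisfies $(1-\rho)\int\lambda a^2d\mu\le h(\rho)$. An increasing affine $a$ shows that $h(\rho)-\bar\lambda$ is at least of order $\sqrt\rho$ near zero. Thus $h$ is not affine, and it lies strictly above its chord.

Let $a_\omega=1/(G(\omega)(\omega-\lambda))$. It has mean one and gives equality in (\ref{eq:cs}), and its second moment tends to one as $\omega\to\infty$. If $\int a_\omega^2d\mu=1/(1-\rho)$ for some $\omega$, then $a_\omega$ satisfies (\ref{eq:a}) with no error. Otherwise, $v^2=1/(1-\rho)-\int a_\omega^2d\mu$ is positive for every $\omega$. In that case take $\omega=1+\eta/2$ and $a=a_\omega+vu_\delta$, where
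\begin{equation}\label{eq:u}
u_\delta=\mathbf 1_{[1-\delta,1]}\big/\sqrt{\mu([1-\delta,1])}.
\end{equation}
As $\delta\to0$, the unit vectors $u_\delta$ tend weakly to zero in $L^2(\mu)$. The first two moments of $a$ then tend to the required values, and $\int(\omega-\lambda)a^2d\mu\to1/G(\omega)+v^2\eta/2$. The third property thus holds in the limit with error $\eta/2$. In both cases, approximate $a$ by a polynomial in $L^2(\mu)$ and restore its first two moments by a small affine correction.
\end{IEEEproof}

For $c^2\le q$, put $H(q,c)=q\,h(c^2/q)$, with $H(0,0)=0$. This function is continuous, and $0\le H(q,c)\le q$.

\emph{Definition:} Let $B_t$ be a planar Brownian motion with $\E|B_t|^2=t$, on any filtered probability space. A \emph{control} is a square-integrable, progressively measurable process $(\bs\sigma_t)_{0\le t\le1}$ of symmetric positive semidefinite $2\times2$ matrices such that $\int_0^1\bs\sigma_t\,dB_t\in\mathbb D$ almost surely. Define
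\begin{equation}\label{eq:A}
\mc A(\mu)=\sup_{\text{controls}}\ \int_0^1H\big(\E\tau(\bs\sigma_t^2),\,\E\tau(\bs\sigma_t)\big)\,dt .
\end{equation}

A control describes how a typical code element moves outward from the origin. The ratio $\rho=(\E\tau(\bs\sigma_t))^2/\E\tau(\bs\sigma_t^2)$ is the effective fraction of directions that are free to move, and $h(\rho)$ is the gain per unit of squared distance moved.

\begin{theorem}\label{thm:main}
Fix $\varepsilon>0$.
\begin{enumerate}
\item There is a randomized method that uses $C$ products with $\bs R$ and $\mc O(N)$ other operations, where $C$ depends only on $\mu$ and $\varepsilon$, and whose output $\bs s\in\Omega^N$ satisfies $\bs s^H\bs R\bs s\ge(\mc A(\mu)-\varepsilon)N$ with high probability.
\item Consider any randomized method that accesses $\bs R$ through a bounded number of adaptively chosen products with $\bs R$, or even with $\bs U$ and $\bs U^H$. It may know the eigenvalues and perform arbitrary measurable computations. Its output $\bs s\in\Omega^N$ satisfies $\bs s^H\bs R\bs s\le(\mc A(\mu)+\varepsilon)N$ with high probability.
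\item With high probability, $V_{opt}\le(h(\pi/4)+\varepsilon)N$.
\end{enumerate}
\end{theorem}

The three parts are proved in the next three sections.

\section{INCREMENTAL METHOD}\label{sec:method}
We first discretize a nearly optimal control. Let $\xi$ be a real standard Gaussian, and let $Z_1,\ldots,Z_K$ be standard complex Gaussians, all independent. Given $\eta>0$, we can choose $K$ and bounded, piecewise linear, Lipschitz functions $f_k$, with values in the symmetric $2\times2$ matrices, that have the following property. Put
\[
\bs\sigma_k=f_k(\xi,Z_1,\ldots,Z_{k-1}),\qquad q_k=\E\tau(\bs\sigma_k^2),\qquad c_k=\E\tau(\bs\sigma_k),\qquad \rho_k=c_k^2/q_k .
\]
Then $0<\rho_k<1$, and
\begin{equation}\label{eq:disc}
\frac1K\sum_{k=1}^Kq_kh(\rho_k)\ge\mc A(\mu)-\eta,\qquad
\E\dist\Big(\frac1{\sqrt K}\sum_{k=1}^K\bs\sigma_kZ_k,\ \mathbb D\Big)^2\le\eta^2 .
\end{equation}
To see this, approximate the control in $L^2$ by a bounded adapted process that is constant on intervals of length $1/K$. Each Brownian increment is independent of the past. The joint law can therefore be generated by measurable functions $f_k$, with $\xi$ supplying any extra randomness. Approximate these functions in $L^2$, and perturb them slightly so that $0<\rho_k<1$. The integral in (\ref{eq:A}) is continuous under these approximations, because $H$ is continuous and $0\le H(q,c)\le q$.

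Let $a_k$ be the polynomial of Lemma~\ref{lem:h} for $\rho_k$, let $\alpha_k=\rho_k/(1-\rho_k)$, and let $n$ be a large integer. None of these parameters depends on $N$. The method is given in Algorithm~\ref{alg:inc}. Its inner loop alternates two operators of asymptotically zero trace, a device familiar from orthogonal message passing \cite{MaPing,RSF}. Here they are tuned so that their mean squares are reciprocal.

\begin{algorithm}
\caption{Incremental Method}\label{alg:inc}
\begin{algorithmic}[1]
\State $\bs x\gets\bs 0$; draw a standard Gaussian $\bs\xi\in\mathbb R^N$
\For{$k=1,\ldots,K$}
\State $\bs\Sigma\gets$ the local matrix with blocks $f_k(\bs\xi(i),\bs z_1(i),\ldots,\bs z_{k-1}(i))$
\State $\bs D\gets\bs\Sigma/c_k-\bs I$; $\bs z\gets\bs 0$; draw a standard complex Gaussian $\bs g\in\mathbb C^N$
\State repeat $n$ times: $\bs z\gets(a_k(\bs R)-\bs I)(\bs g+\bs D\bs z)$
\State $\bs z_k\gets\bs z/\sqrt{n\alpha_k}$; $\ \bs x\gets\bs x+\bs\Sigma\bs z_k/\sqrt K$
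\EndFor
\State project each entry of $\bs x$ onto $\mathbb D$
\State \Return $\bs s=e^{j\arg(\bs R\bs x)}$
\end{algorithmic}
\end{algorithm}

The local matrices in the algorithm depend on $\bs R$, so we need a form of asymptotic freeness that holds for all local matrices at once. It is a uniform variant of the freeness of a unitarily invariant matrix and its transpose \cite{MP}.

\begin{lemma}\label{lem:free}
Consider a nonempty product of fixed length whose factors alternate between two kinds: matrices $p(\bs R)$, for fixed real polynomials with $\int p\,d\mu=0$, and symmetric local matrices $\bs D$ with $\tau(\bs D)=0$ and $\norm{\bs D}\le1$. The supremum of $|\tau(\text{product})|$ over all choices of the local factors tends to zero.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:free}.
\end{IEEEproof}

By multilinearity, the lemma also applies to bounded local factors with $\tau(\bs D)=o(1)$. We now consider one stage of the algorithm and omit the index $k$. With $\bs P=a(\bs R)-\bs I$, the stage computes $\bs z_k=\bs W\bs g$, where
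\[
\bs W=\frac1{\sqrt{n\alpha}}\sum_{l=0}^{n-1}(\bs P\bs D)^l\bs P .
\]

\begin{lemma}\label{lem:stage}
Suppose that $\tau(\bs\Sigma)\to c$ and $\tau(\bs\Sigma^2)\to q$. Then the $2\times2$ diagonal blocks of $\bs W\bs W^T$ satisfy
\begin{equation}\label{eq:white}
\frac1N\sum_{i=1}^N\norm{(\bs W\bs W^T)_{ii}-\bs I_2}\to0,
\end{equation}
and
\begin{equation}\label{eq:gain}
\tau(\bs W^T\bs\Sigma\bs R\bs\Sigma\bs W)=q(1-\rho)\int\lambda a^2d\mu+\mc O(n^{-1/2})+o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We have $\tau(\bs D)\to0$, $\tau(\bs D^2)\to1/\alpha$, and $\int(a-1)^2d\mu=\alpha$. For $l\ge0$ put $\bs Q_l=(\bs P\bs D)^l\bs P$ and $\bs V_l=\bs D\bs Q_l$. Also put $\bs V_{-1}=\bs I$, so that $\bs Q_l=\bs P\bs V_{l-1}$. Centering the middle factor and applying Lemma~\ref{lem:free} gives
\begin{align}
\tau(\bs Q_l^T\bs Y\bs Q_m)&=\tau(\bs Y)\,\tau(\bs Q_l^T\bs Q_m)+o(1),&&l,m\ge0,\label{eq:Q}\\
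\tau(\bs V_l^Ty(\bs R)\bs V_m)&=\Big(\int y\,d\mu\Big)\tau(\bs V_l^T\bs V_m)+o(1),&&l,m\ge-1.\label{eq:V}
\end{align}
These hold uniformly over bounded symmetric local $\bs Y$, and for each real polynomial $y$. Take $\bs Y=\bs D^2$ and $y=(a-1)^2$. For $l,m\ge0$ we obtain
\[
\tau(\bs V_l^T\bs V_m)=\alpha^{-1}\tau(\bs Q_l^T\bs Q_m)+o(1)=\tau(\bs V_{l-1}^T\bs V_{m-1})+o(1).
\]
Since $\tau(\bs V_l)\to0$ for $l\ge0$, it follows that $\tau(\bs V_l^T\bs V_m)\to\delta_{lm}$ and $\tau(\bs Q_l^T\bs Q_m)\to\alpha\delta_{lm}$.

Now (\ref{eq:Q}) gives $\tau(\bs Y(\bs W\bs W^T-\bs I))\to0$ uniformly in $\bs Y$. Taking the $i$th block of $\bs Y$ to be the matrix sign of $(\bs W\bs W^T)_{ii}-\bs I_2$ proves (\ref{eq:white}). Next, $\bs\Sigma=c(\bs I+\bs D)$, so
\[
\bs\Sigma\bs W=\frac c{\sqrt{n\alpha}}\sum_{l=0}^{n-1}(\bs Q_l+\bs V_l)
=\frac c{\sqrt{n\alpha}}\Big(a(\bs R)\sum_{l=0}^{n-1}\bs V_l+\bs Q_0-\bs Q_n\Big).
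\]
The last two terms contribute $\mc O(n^{-1/2})+o(1)$ in the norm $\tau(\bs M^T\bs M)^{1/2}$. Apply (\ref{eq:V}) with $y=\lambda a^2$, and use $c^2/\alpha=q(1-\rho)$. This proves (\ref{eq:gain}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 1]
We claim that the empirical law of $(\bs\xi(i),\bs z_1(i),\ldots,\bs z_k(i))$ converges, together with its second moments, to the law of $(\xi,Z_1,\ldots,Z_k)$. Assume this for $k-1$. Then Lemma~\ref{lem:stage} applies at stage $k$. Given $\bs R$ and the earlier stages, $\bs z_k=\bs W\bs g$ is Gaussian, and $\norm{\bs W}$ is bounded independently of $N$. By (\ref{eq:white}), the empirical average of a Lipschitz test function has the required conditional mean, up to $o(1)$. By the Gaussian Poincar\'e inequality, its conditional variance is $\mc O(1/N)$. The same statements hold for $\norm{\bs z_k}^2/N$, which proves the claim.

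At stage $k$, the quantity $\bs x^T\bs R\bs x/N$ changes by a linear form plus a quadratic form in $\bs g$. Both have conditional variance $\mc O(1/N)$ with high probability. The change is therefore $K^{-1}\tau(\bs W^T\bs\Sigma\bs R\bs\Sigma\bs W)+o(1)$. By (\ref{eq:a}), (\ref{eq:disc}), and (\ref{eq:gain}), for large $n$ the loop ends with $\bs x^H\bs R\bs x/N\ge\mc A(\mu)-\mc O(\eta)-o(1)$. By the claim and (\ref{eq:disc}), the projection onto $\mathbb D^N$ costs a further $\mc O(\eta)+o(1)$.

Finally, $\bs R$ is positive semidefinite, so $\bs s^H\bs R\bs s\ge\bs x^H\bs R\bs x+2\re\big((\bs s-\bs x)^H\bs R\bs x\big)$. The last term is nonnegative by the choice of $\bs s$. The method uses $1+n\sum_k\deg a_k$ products. Taking $\eta$ small completes the proof.
\end{IEEEproof}

\section{OPTIMALITY OF THE INCREMENTAL METHOD}\label{sec:converse}
We first show that no Gaussian increment with bounded covariance does better than those in Lemma~\ref{lem:stage}. Let $\bs T$ be a real matrix with $2N$ rows. Let $\bs\Sigma_{\bs T}$ be the local matrix with blocks $((\bs T\bs T^T)_{ii})^{1/2}$, and put $q(\bs T)=\tau(\bs\Sigma_{\bs T}^2)$ and $c(\bs T)=\tau(\bs\Sigma_{\bs T})$.

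\begin{lemma}\label{lem:step}
For fixed $L$, uniformly over all $\bs T$ with $\norm{\bs T}\le L$,
\[
\tau(\bs R\bs T\bs T^T)\le H(q(\bs T),c(\bs T))+o(1).
\]
\end{lemma}

\begin{IEEEproof}
Fix $\omega>1$ and $\eta>0$. Write $G=G(\omega)$ and $r=\omega-1/G$, and set
\[
\bs D=\frac{c+\eta}{G}\,(\bs\Sigma_{\bs T}+\eta\bs I)^{-1}.
\]
This matrix is local, positive definite, and bounded, and $\tau(\bs D^{-1})=G$. Let $\nu$ be its eigenvalue distribution.

We compare $\bs R-\bs D$ with its free model, as in \cite{Lehner}. The free product of $L^2(\mu)$ and $L^2(\nu)$ is the orthogonal sum of a vacuum line and all alternating tensor products of the two mean-zero subspaces \cite{VDN}. Multiplication by the variable in each space defines free operators $\hat R$ and $\hat D$. Let $\Pi_\mu$ be the projection onto the span of the vacuum and the tensors that do not begin with a factor from $L^2(\mu)$. The whole space is $L^2(\mu)\otimes\mathrm{range}(\Pi_\mu)$. In this representation $\hat R$ acts on the first factor, and $\Pi_\mu$ projects that factor onto the constants. Hence (\ref{eq:cs}) gives $\omega-\hat R\succeq\Pi_\mu/G$. In the same way, $\hat D\succeq\Pi_\nu/G$. Since $\Pi_\mu+\Pi_\nu\succeq I$, we conclude that $\hat R-\hat D\preceq r$.

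By Lemma~\ref{lem:free} and successive centering, each moment of $\bs R-\bs D$ differs by $o(1)$ from the vacuum moment of $\hat R-\hat D$, uniformly in $\bs D$. Polynomial approximation of the positive part then gives $\tau((\bs R-\bs D-r\bs I)_+)=o(1)$. Consequently,
\[
\tau(\bs R\bs T\bs T^T)\le rq+\tau(\bs D\bs\Sigma_{\bs T}^2)+L^2o(1)
\le\omega q-\frac{q-c^2}{G}+\frac{\eta L}{G}+o(1).
\]
On the compact set $c^2\le q\le L^2$, the continuous function $H$ is approximated uniformly by a minimum over finitely many $\omega$. Letting $\eta\to0$ completes the proof.
\end{IEEEproof}

The next result covers methods that depend stably on a random starting point. Their dependence on $\bs R$ is unrestricted.

\begin{theorem}\label{thm:lip}
Fix $L$ and $\varepsilon>0$. With high probability, $\bs R$ has the following property. For every $M$, let $\bs g\in\mathbb R^M$ have independent $\mc N(0,1/2)$ entries. Every $L$-Lipschitz map $\Phi:\mathbb R^M\to\mathbb D^N$ with $\E\Phi(\bs g)=\bs 0$ satisfies
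\[
\E_{\bs g}\,\Phi(\bs g)^H\bs R\,\Phi(\bs g)\le(\mc A(\mu)+\varepsilon)N .
\]
\end{theorem}

\begin{IEEEproof}
We may assume $M\ge2$. Let $\bs g_t$ be a Brownian motion with $\bs g_1=\bs g$. The Clark--Ocone formula gives $\Phi(\bs g)=\int_0^1\bs T_t\,d\bs g_t$, where $\bs T_t=\E[\nabla\Phi(\bs g)\mid\bs g_t]$ has norm at most $L$. By It\^o's isometry and Lemma~\ref{lem:step},
\begin{equation}\label{eq:ito}
\frac1N\E\,\Phi^H\bs R\Phi=\int_0^1\E\tau(\bs R\bs T_t\bs T_t^T)\,dt
\le\int_0^1\E H(q(\bs T_t),c(\bs T_t))\,dt+o(1).
\end{equation}

We next move the expectation inside $H$. Let $b^2=(1-t)/2$, and let $\bs\zeta$ be a standard real Gaussian vector. The derivative of $\bs T_t$ with respect to $\bs g_t$ in a unit direction $\bs v$ is $b^{-1}\E_{\bs\zeta}[\partial_{\bs v}\Phi(\bs g_t+b\bs\zeta)\bs\zeta^T]$. By Bessel's inequality, its Frobenius norm is at most $L/b$. Also, $q(\bs T)=\norm{\bs T}_F^2/(2N)$, and $2Nc(\bs T)$ is the sum of the nuclear norms of the $N$ block rows of $\bs T$. Both $q$ and $c$ are thus $\mc O(N^{-1/2})$-Lipschitz in the Frobenius norm on $\norm{\bs T}\le L$. Their variances are $\mc O(1/(N(1-t)))$, uniformly in $\Phi$. So the last integral in (\ref{eq:ito}) equals
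\begin{equation}\label{eq:ito2}
\int_0^1H(\E q(\bs T_t),\E c(\bs T_t))\,dt+o(1).
\end{equation}

Choose a coordinate $i$ uniformly at time zero. Write the $i$th block row of $\bs T_t$ in polar form $\bs\sigma_t\bs O_t$, with $\bs O_t\bs O_t^T=\bs I_2$. Then $B_t=\int_0^t\bs O_u\,d\bs g_u$ is a planar Brownian motion, and $\int_0^1\bs\sigma_t\,dB_t=\Phi(\bs g)(i)\in\mathbb D$. Hence $\bs\sigma$ is a control, and the integral in (\ref{eq:ito2}) is its value. This is at most $\mc A(\mu)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 2]
Suppose that some method exceeds $(\mc A(\mu)+\varepsilon)N$ with probability bounded below along a subsequence. We construct a map that contradicts Theorem~\ref{thm:lip}.

\underline{Normal form.} A product with $\bs R$ can be simulated by two products with $\bs U^H$ and $\bs U$. Add the output as a last query, orthogonalize the queries, and insert dummy queries where needed. The method then produces orthogonal vectors $\bs x_1,\ldots,\bs x_T$ of norm $\sqrt N$, together with $\bs y_t=\bs U^H\bs x_t$. For odd $t$ it chooses $\bs x_t$ and receives $\bs y_t$. For even $t$ it chooses $\bs y_t$ and receives $\bs x_t$. Here $T$ is fixed, and $\bs s=\sum_t\gamma_t\bs x_t$ with $\sum_t|\gamma_t|^2=1$.

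By invariance of Haar measure, each response is conditionally uniform on the sphere orthogonal to the earlier vectors on its side. It is therefore within $o(\sqrt N)$ of a standard complex Gaussian vector independent of the past.

\underline{A limiting law.} Apply the conditional law of large numbers to a countable determining family of bounded Lipschitz functions. A diagonal argument lets us select successful outcomes, along a subsequence, on which all of these laws of large numbers hold. By tightness, we may also assume that the coefficients $\gamma_t$ converge, and that the empirical laws of $(\bs x_t(i))_{t\le T}$ and $(\lambda_i,(\bs y_t(i))_{t\le T})$ converge weakly. Denote the limits by $X$ and $(\lambda,Y)$, and write $\gamma\cdot X=\sum_t\gamma_tX_t$. They have the following properties, the last two by Fatou's lemma.
\begin{enumerate}
\item[(a)] For even $t$, $X_t$ is a standard complex Gaussian independent of $(X_1,\ldots,X_{t-1})$. For odd $t$, $Y_t$ is a standard complex Gaussian independent of $(\lambda,Y_1,\ldots,Y_{t-1})$. Also, $\lambda\sim\mu$.
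\item[(b)] $|\gamma\cdot X|=1$ almost surely.
\item[(c)] $\bs\Delta_X=\bs I-\E XX^H$ and $\bs\Delta_Y=\bs I-\E YY^H$ are positive semidefinite.
\item[(d)] $\E(1-\lambda)|\gamma\cdot Y|^2\le1-\mc A(\mu)-\varepsilon$.
\end{enumerate}

Let $\eta=\varepsilon/20$. Add to $X$ an independent centered complex Gaussian vector of covariance $\bs\Delta_X$. Add to $Y$ such a vector of covariance $\bs\Delta_Y$, multiplied by $u_\eta(\lambda)$ from (\ref{eq:u}). The Gaussian coordinates in (a) and the variable $\gamma\cdot X$ already have second moment one, so they do not change. Properties (a) and (b) persist, both second-moment matrices become $\bs I$, and the left side of (d) increases by at most $\eta$.

\underline{An odd Lipschitz representation.} By (a), we can generate each odd-indexed $X_t$ as a measurable function of an independent Gaussian seed and the earlier even-indexed coordinates. Likewise, each even-indexed $Y_t$ is a function of $\lambda$, a second seed, and the earlier odd-indexed coordinates.

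Append one Gaussian variable to each seed, and let $\epsilon$ be its sign. Replace each function $f(\cdot)$ on that side by $\epsilon f(\epsilon\,\cdot)$, leaving the argument $\lambda$ unchanged. The functions are now odd in their Gaussian arguments. In law, $X$ and $Y$ have only been multiplied by independent signs.

Approximate the functions in $L^2$ by Lipschitz functions with the same oddness. Then apply the Gram--Schmidt procedure in the order $t=1,\ldots,T$ on each side, which leaves the Gaussian coordinates unchanged. We obtain odd Lipschitz functions for which (a) holds, both second-moment matrices equal $\bs I$, and
\begin{equation}\label{eq:approx}
\E\dist(\gamma\cdot X,\mathbb D)^2\le\eta^2,\qquad
\E\lambda|\gamma\cdot Y|^2\ge\mc A(\mu)+\varepsilon-2\eta .
\end{equation}

\underline{Simulation.} Give each coordinate independent seeds. For odd $t$, compute $\bs x_t$ by applying the corresponding function entrywise, and set $\bs y_t=\bs U^H\bs x_t$. For even $t$, compute $\bs y_t$ entrywise, and set $\bs x_t=\bs U\bs y_t$.

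By induction, the empirical laws, including the seeds, converge with their second moments to the laws just constructed. Indeed, each new query has norm $(1+o(1))\sqrt N$ and is asymptotically orthogonal to the earlier vectors on its side. Its response is again within $o(\sqrt N)$ of a fresh Gaussian vector.

Let $\Phi$ be the entrywise projection of $\sum_t\gamma_t\bs x_t$ onto $\mathbb D$. For every $\bs U$, this is an odd function of the seeds, with a Lipschitz constant independent of $N$ and $\bs U$. By (\ref{eq:approx}), $\Phi^H\bs R\Phi/N\ge\mc A(\mu)+\varepsilon-5\eta$ with high probability. The objective is nonnegative, so its conditional mean given $\bs U$ exceeds $(\mc A(\mu)+\varepsilon/2)N$ with high probability. This contradicts Theorem~\ref{thm:lip}.
\end{IEEEproof}

\section{AN UPPER BOUND ON THE OPTIMAL VALUE}\label{sec:upper}
We show that every unimodular vector is spread over the eigenspaces of $\bs R$. The starting point is a complex version of Gordon's inequality \cite{Gordon}. The real proof does not carry over directly, because complex inner products produce a term of indefinite sign.

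\begin{lemma}\label{lem:gordon}
Let $\bs\Gamma\in\mathbb C^{m\times n}$, with $2\le m\le n$, and $\bs w\in\mathbb C^n$ have independent standard complex Gaussian entries. Uniformly over nonempty compact subsets $S$ of the unit sphere,
\[
\E\min_{\bs s\in S}\norm{\bs\Gamma\bs s}\ge\sqrt m-\E\max_{\bs s\in S}\re(\bs w^H\bs s)-o(\sqrt n).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:gordon}.
\end{IEEEproof}

\begin{lemma}\label{lem:spread}
Fix $k\ge2$ and $C$. Let $\mathbb C^n=E_1\oplus\cdots\oplus E_k$ be a Haar-random orthogonal decomposition, with projections $\bs P_i$ and dimensions $p_in$, where the $p_i$ are bounded away from zero. Let $\ell$ be a uniformly random complex line. Uniformly over nonempty compact sets $S$ of pairs $(\bs s,b)$ with $\norm{\bs s}\le1$ and $b\in[-C,C]$,
\begin{equation}\label{eq:spread}
\E\min_S\Big\{\sum_{i=1}^k\sqrt{p_i}\,\norm{\bs P_i\bs s}+b\Big\}
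\ge\E\min_S\{\dist(\bs s,\ell)+b\}-o(1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Each minimum in this proof is an $\mc O(1)$-Lipschitz function of a Haar unitary, so it is within $o(1)$ of its mean.

First let $k=2$, $b=0$, and $\norm{\bs s}=1$ on $S$. Let $\vartheta\le\pi/2$ be the mean spherical distance from a uniform unit vector to $S$. By concentration and a finite net of phases, $\dist(S,\ell)=\sin\vartheta+o(1)$. Write $\sqrt{p_1}=\sin\psi_0$ and $\norm{\bs P_1\bs s}=\sin\psi(\bs s)$, so that $\psi(\bs s)$ is the angle between $\bs s$ and $E_2$.

Fix a small $\eta>0$, and suppose that $\delta=\vartheta+\psi_0-\pi/2-\eta$ is positive. The expected maximum of $\re(\bs w^H\bs s)$ over the spherical $\delta$-neighborhood of $S$ is at most $\sqrt n\,(\sin(\psi_0-\eta)+o(1))$. Realize $E_2$ as the kernel of $\bs\Gamma$ with $m=p_1n$. By Lemma~\ref{lem:gordon} and Gaussian concentration, $E_2$ misses this neighborhood with high probability. Hence $\psi(\bs s)\ge\delta$ on $S$, which is also trivially true when $\delta\le0$. Exchanging $E_1$ and $E_2$, we find that $|\psi(\bs s)-\psi_0|\le\pi/2-\vartheta+o(1)$ on $S$. Therefore
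\[
\sqrt{p_1}\norm{\bs P_1\bs s}+\sqrt{p_2}\norm{\bs P_2\bs s}=\cos(\psi(\bs s)-\psi_0)\ge\sin\vartheta-o(1).
\]
For a general $S$, cover it by a bounded number of pieces on which $\norm{\bs s}$ and $b$ vary by at most $\eta$. Apply this estimate to each piece after rescaling, take the minimum over the pieces, and let $\eta\to0$. This settles $k=2$.

For $k>2$, condition on $E_1$. Apply the induction hypothesis in $E_1^\perp$ to the pairs $\big(\sqrt{1-p_1}\,(\bs I-\bs P_1)\bs s,\ b+\sqrt{p_1}\norm{\bs P_1\bs s}\big)$. Up to $o(1)$, the left side of (\ref{eq:spread}) is at least
\[
\E\min_S\big\{\sqrt{p_1}\norm{\bs P_1\bs s}+\sqrt{1-p_1}\,\norm{\bs P'\bs s}+b\big\},
\]
where $\bs P'$ projects onto $(E_1+\ell')^\perp$ and $\ell'$ is a random line in $E_1^\perp$. Now condition on $\ell'$ instead. The ranges of $\bs P_1$ and $\bs P'$ form a Haar-random decomposition of $\ell'^\perp$. The case $k=2$ bounds the last display below by $\E\min_S\{\dist(\bs s,\Pi)+b\}-o(1)$, where $\Pi$ is a random complex plane.

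Finally, the distance to $\Pi$ is the least distance to a line in $\Pi$. Write $\Pi$ as the image of a fixed plane under a Haar unitary, and take a finite $\eta$-net of lines in the fixed plane. Each image line is distributed as $\ell$. Concentration and $\eta\to0$ give (\ref{eq:spread}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}, part 3]
Take $S=\Omega^N/\sqrt N$ and $b=0$. If the unit vector $\bs u$ spans $\ell$, then $\dist(S,\ell)^2=1-\norm{\bs u}_1^2/N\to1-\pi/4$. Split the eigenvectors of $\bs R$ into $k$ consecutive groups of nearly equal size, and let $\lambda_i^*$ be the largest eigenvalue in group $i$. By Lemma~\ref{lem:spread}, concentration, and the Cauchy--Schwarz inequality, all $\bs s\in S$ satisfy
\[
1-\frac\pi4-o(1)\le\Big(\sum_i\frac{p_i}{\omega-\lambda_i^*}\Big)\sum_i(\omega-\lambda_i^*)\norm{\bs P_i\bs s}^2
\le\Big(G(\omega)+\frac1{k(\omega-1)}+o(1)\Big)(\omega-\bs s^H\bs R\bs s)
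\]
for each fixed $\omega>1$. Choose $\omega$ nearly optimal in (\ref{eq:h}) for $\rho=\pi/4$, and then choose $k$ large.
\end{IEEEproof}

\section{EXPLICIT GUARANTEES AND EXAMPLES}\label{sec:examples}
One explicit control already comes close to the upper bound. It is a planar analogue of the diffusion used by Eldan and Naor \cite{EN}. With $\mathsf K$ and $\mathsf E$ the complete elliptic integrals of modulus $t$, let
\[
F(t)=\frac{\mathsf E(t)-(1-t^2)\mathsf K(t)}t
=\frac\pi4\Big(t+\frac{t^3}8+\frac{3t^5}{64}+\frac{25t^7}{1024}+\cdots\Big).
\]
This is the correlation between the phases of two standard complex Gaussians of correlation $t$ \cite{Haagerup}. All coefficients of the series are positive, $F(1)=1$, and $F'(t)=(\mathsf K(t)-\mathsf E(t))/t^2$. Put $\rho(t)=\pi/(4F'(t))$.

\begin{proposition}\label{prop:explicit}
We have
\begin{equation}\label{eq:explicit}
\mc A(\mu)\ge\int_0^1h(\rho(t))\,dF(t)>\frac\pi4+\Big(1-\frac\pi4\Big)\bar\lambda .
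\end{equation}
The right side is the limit of $V_{\mc D}/N$, where $V_{\mc D}$ is the value of dominant-eigenvector matching. For suitable parameters, the value $V$ of the incremental method satisfies, with high probability,
\[
V-\Tr\bs R\ge0.89\,(V_{opt}-\Tr\bs R).
\]
Here $\Tr\bs R=\sum_i\lambda_i$ is the mean value of a uniformly random code.
\end{proposition}

\begin{IEEEproof}
Let $\psi(t,x)=\E|x+B_1-B_t|$ and $X_t=\nabla\psi(t,B_t)=\E[B_1/|B_1|\mid B_t]$. Then $dX_t=\bs\sigma_t\,dB_t$, where $\bs\sigma_t=\nabla^2\psi(t,B_t)\succeq0$, so $\bs\sigma$ is a control. The identity $\E|X_t|^2=F(t)$ gives $\E\tau(\bs\sigma_t^2)=F'(t)$. The Hessian is a martingale on $[0,1)$, so $\E\tau(\bs\sigma_t)$ is constant. By It\^o's isometry, this constant is $\E\,X_1\cdot B_1=\E|B_1|=\sqrt\pi/2$. This proves the first inequality in (\ref{eq:explicit}). The second holds because $\int\rho\,dF=\pi/4$ and $h$ lies strictly above its chord.

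Let $\bs e_N$ be the last column of $\bs U$, and let $\bs d$ be its vector of phases. Then $|\bs e_N^H\bs d|^2/N\to\pi/4$. Given $\bs e_N$, the remaining coordinates of $\bs U^H\bs d$ are uniform on a sphere. This gives the stated limit of $V_{\mc D}/N$.

Concavity and monotonicity imply $h(\rho)-\bar\lambda\ge\min\{1,4\rho/\pi\}\,(h(\pi/4)-\bar\lambda)$. Hence
\[
\frac{\mc A(\mu)-\bar\lambda}{h(\pi/4)-\bar\lambda}\ge\int_0^1\min\{F'(t),1\}\,dt=1-\max_{0\le t\le1}(t-F(t)).
\]
Keeping the four displayed terms of $F$ bounds $t-F(t)$ above by a concave polynomial. At $t=0.71$, its value is below $0.1089$ and its slope lies in $(0,0.0022)$. Its maximum on $[0,1]$ is thus below $0.1096$. Parts 1 and 3 of Theorem~\ref{thm:main} now give the last assertion.
\end{IEEEproof}

We turn to the spectrum used in \cite{RCM}, rescaled to $[0,1]$.

\begin{proposition}\label{prop:uniform}
Let $\mu$ be uniform on $[0,1]$. For suitable parameters, with high probability,
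\[
0.954\,N\le V\le V_{opt}\le0.9636\,N .
\]
In particular, $V\ge0.99\,V_{opt}$, whereas $V_{\mc D}<0.94\,V_{opt}$.
\end{proposition}

\begin{IEEEproof}
Substituting $z=G(\omega)=\log(\omega/(\omega-1))$ in (\ref{eq:h}) gives
\[
h(\rho)=\inf_{z>0}\Big\{\frac1{1-e^{-z}}-\frac{1-\rho}z\Big\}.
\]
For $0<\rho<1$, the minimizer is the unique solution of $(z/2)/\sinh(z/2)=\sqrt{1-\rho}$. The choice $z=4.62$ shows that $h(\pi/4)<0.96355$.

For the lower bound, put $d(t)=1-h(\rho(t))$. On an interval $[a,b]$, let $\Delta=F(b)-F(a)$. The function $\rho$ is decreasing, and $\int_a^b\rho\,dF=\pi(b-a)/4$. Bounding the convex function $1-h$ by its chord gives
\begin{equation}\label{eq:chord}
\int_a^bd(t)\,dF(t)\le d(a)\Delta+\frac{d(b)-d(a)}{\rho(a)-\rho(b)}\Big(\rho(a)\Delta-\frac\pi4(b-a)\Big).
\end{equation}
Table~\ref{tab:values} evaluates this bound on nine intervals. The entries in its last row sum to $0.0459$, so $\mc A(\mu)\ge0.9541$ by (\ref{eq:explicit}). Theorem~\ref{thm:main} gives the bounds on $V$ and $V_{opt}$. Finally, $V_{\mc D}/N\to1/2+\pi/8<0.8927$.
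\end{IEEEproof}

\begin{table}[t]
\centering
\caption{Values for the uniform spectrum. The last row is an upper bound for (\ref{eq:chord}) on the interval ending at $t$.}
\label{tab:values}
\begin{tabular}{c|cccccccccc}
$t$&0&0.4&0.6&0.7&0.8&0.9&0.95&0.99&0.999&1\\\hline
$F(t)$&0&.32085&.49600&.59194&.69755&.82044&.89494&.97139&.99600&1\\
$\rho(t)$&1&.93738&.84992&.78535&.69915&.57372&.47659&.33064&.22449&0\\
$d(t)$&0&.00813&.02331&.03651&.05656&.09089&.12227&.17968&.23284&.5\\\hline
bound&&.0009&.0027&.0029&.0049&.0090&.0080&.0114&.0050&.0011
\end{tabular}
\end{table}

The limit $1/2+\pi/8$ is consistent with the value of about $90\%$ observed in \cite{RCM}. Of the gap of $0.107N$ between $V_{\mc D}$ and the eigenvalue bound, at least $0.061N$ can be recovered in quadratic time, and at least $0.036N$ cannot be recovered by any code.

In the radar and beamforming examples of \cite{SS,RCM}, $\bs R$ is an inverse covariance matrix, up to conjugation by a fixed diagonal unitary matrix. Our results apply whenever that covariance is unitarily invariant and its rescaled inverse meets the spectral assumptions of Section~\ref{sec:limit}. One example is the sample covariance of $\lceil\kappa N\rceil$ white complex Gaussian snapshots, for fixed $\kappa>1$.

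\section{CONCLUDING REMARKS}\label{sec:conclusion}
For UQPs with Haar eigenvectors, $\mc A(\mu)$ is the exact limit of methods that use a bounded number of matrix-vector products, and the incremental method attains it. The limit applies, for example, to any fixed number of iterations of the power method of \cite{SS} from a random start. The true optimum per code element lies asymptotically between $\mc A(\mu)$ and $h(\pi/4)$, and these differ by less than one percent for the uniform spectrum.

All of these statements are asymptotic, and we have not estimated the number of products needed for a given accuracy. We have not determined for which spectra $V_{opt}/N$ converges to $\mc A(\mu)$. It is also open whether part 2 of Theorem~\ref{thm:main} persists when the number of products grows like a small power of $N$.

\appendices
\section{Proof of Lemma~\ref{lem:free}}\label{app:free}
A real-linear map on $\mathbb C^N$ has the form $\bs M\bs x=\bs M_1\bs x+\bs M_2\bar{\bs x}$. Let
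\[
\varphi(\bs M)=\frac1N\Tr\bs M_1=\tau(\bs M)-j\tau(\bs J\bs M).
\]
For symmetric $\bs M$ we have $\varphi(\bs M)=\tau(\bs M)$. We prove the stronger statement in which $\tau$ is replaced by $\varphi$, and the local factors are arbitrary bounded local matrices with $\varphi(\bs D)=0$. We use induction on the number $k$ of polynomial factors. The case $k=0$ is immediate.

First consider a product $\bs M=\bs P_1\bs D_1\cdots\bs P_k\bs D_k$, with $\bs P_l=p_l(\bs R)$ and deterministic $\bs D_l$. Write $\bs M=\bs A_l\bs P_l\bs B_l$ by splitting it at the $l$th polynomial factor. Let $\bs K$ be $j$ times an independent Gaussian unitary ensemble matrix with entries of variance $1/N$. A covariance calculation shows that, for any real-linear $\bs C$,
\[
\E_{\bs K}[\bs K\bs C\bs K]\,\bs x=-\varphi(\bs C)\bs x+N^{-1}\bs C_2^T\bar{\bs x}.
\]
Given $\bs K$, the matrix $e^{t\bs K}\bs Re^{-t\bs K}$ has the law of $\bs R$. Substitute it for $\bs R$ in $\E\varphi(\bs K\bs M)$ and differentiate at $t=0$. This gives $\sum_l\E\varphi(\bs K\bs A_l(\bs K\bs P_l-\bs P_l\bs K)\bs B_l)=0$, and hence
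\[
\sum_{l=1}^k\E\big[\varphi(\bs A_l)\varphi(\bs P_l\bs B_l)-\varphi(\bs A_l\bs P_l)\varphi(\bs B_l)\big]=\mc O(1/N).
\]
The first product for $l=1$ is $\varphi(\bs M)$. Every other product contains $\varphi(\bs B_l)$, or $\varphi(\bs A_l)$ with $l\ge2$. These factors tend to zero by induction, and all factors are bounded. So $\E\varphi(\bs M)\to0$, uniformly in the $\bs D_l$.

As a function of $\bs U$, $\varphi(\bs M)$ is $\mc O(N^{-1/2})$-Lipschitz. It deviates from its mean by more than $\eta$ with probability at most $4e^{-c\eta^2N^2}$. The local factors have an $\eta$-net in operator norm with at most $(C/\eta)^{4kN}$ elements. A union bound proves the statement for products of this form.

There are three other forms. A product that begins with a local factor and ends with a polynomial factor is handled by transposition, which conjugates $\varphi$. If both ends are polynomial factors and $k=1$, the claim follows from $\int p_1d\mu=0$. If both ends are polynomial factors and $k\ge2$, move the last factor to the front. This preserves $\varphi$, because that factor is complex-linear. Then center $p_kp_1$ and use induction. Finally, let $\bs M=\bs D\bs M'\bs D'$ have local factors at both ends. For $\bs Z\in\{\bs I,\bs J\}$, we have $\tau(\bs Z\bs M)=\tau(\bs M'\bs D'\bs Z\bs D)$. The local matrix $\bs D'\bs Z\bs D$ is a complex scalar plus a local matrix with $\varphi=0$, so the earlier forms apply.\hfill\IEEEQED

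\section{Proof of Lemma~\ref{lem:gordon}}\label{app:gordon}
We first show that a random linear field makes inner products asymptotically real. The argument is inspired by Panchenko's invariance principle \cite{Pan13} and by the symmetry of overlaps in vector spin models \cite{Pan18}, but it does not use those results.

\begin{lemma}\label{lem:real}
Let $\nu$ be a finitely supported probability measure on the unit sphere of $\mathbb C^n=\mathbb R^{2n}$. Let $\bs\zeta$ be a standard real Gaussian vector, and let $\kappa\ge c\sqrt n$ for a fixed $c>0$. Write $\av{\cdot}$ for the average over independent samples $\bs s,\bs s'$ from the probability measure proportional to $e^{\kappa\bs\zeta\cdot\bs s}\nu(d\bs s)$. Put $\chi(\bs s,\bs s')=\bs J\bs s\cdot\bs s'$. Then $\E\av{\chi^2}\to0$ as $n\to\infty$, uniformly in $\nu$.
\end{lemma}

\begin{IEEEproof}
Let $x=\bs\zeta\cdot\bs J\bs s$ and $\Lambda(\bs\zeta)=\log\int e^{\kappa\bs\zeta\cdot\bs s}d\nu$. The function $\Lambda$ is $\kappa$-Lipschitz. For $0<\theta\le1$,
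\[
\log\av{e^{\pm\kappa\theta x}}=\Lambda(\bs\zeta\mp\theta\bs J\bs\zeta)-\Lambda(\bs\zeta).
\]
The vector $\bs\zeta\mp\theta\bs J\bs\zeta$ has the law of $\sqrt{1+\theta^2}\,\bs\zeta$. So this difference has mean $\mc O(\kappa\theta^2\sqrt n)$, and its standard deviation is $\mc O(\kappa)$. Jensen's inequality gives $\kappa\theta\av{|x|}\le\log2+\max_\pm\log\av{e^{\pm\kappa\theta x}}$. With $\theta=n^{-1/4}$, we obtain $\E\av{|x|}=\mc O(n^{1/4})=o(\kappa)$.

Fix $t\in\mathbb R$, and let $Z_t(\bs s)=\av{e^{t\chi(\bs s,\cdot)}}\in[e^{-|t|},e^{|t|}]$. For each $\bs s$, shift the Gaussian vector by $t\bs J\bs s/\kappa$. This leaves $\bs\zeta\cdot\bs s$ unchanged and multiplies $e^{\Lambda}$ by $Z_t(\bs s)$. For every bounded $\Psi$, therefore,
\begin{equation}\label{eq:shift}
\E\av{\Psi(\bs s,\bs\zeta)}=\E\Big\langle\Psi(\bs s,\bs\zeta+t\bs J\bs s/\kappa)\,\frac{L_t}{Z_t(\bs s)}\Big\rangle,
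\qquad L_t=e^{-tx/\kappa-t^2/(2\kappa^2)} .
\end{equation}
By the first paragraph, $L_t\to1$ in probability. Applying (\ref{eq:shift}) with $\Psi=1$ and $2t$ in place of $t$ shows that $\E\av{L_t^2}$ is bounded. Hence $L_t$ may be replaced by $1$ in (\ref{eq:shift}), with an error of $o(1)$.

Let $\bs m=\av{\bs s}$, $y(\bs s)=\bs J\bs m\cdot\bs s$, and $\chi_0=\bs J(\bs s-\bs m)\cdot(\bs s'-\bs m)$. Then
\[
\chi=y(\bs s')-y(\bs s)+\chi_0,\qquad \av y=0,\qquad \av{\chi^2}=2\av{y^2}+\av{\chi_0^2}.
\]
Taylor expansion gives $\av{1/Z_t}=1-t^2\av{\chi_0^2}/2+\mc O(|t|^3)$ for $|t|\le1$, with a universal constant. By (\ref{eq:shift}) with $\Psi=1$, the expectation of the left side tends to $1$. Letting $n\to\infty$ and then $t\to0$ shows that $\E\av{\chi_0^2}\to0$.

Now let $\Psi(\bs s,\bs\zeta)$ be the variance of $\chi(\bs s,\cdot)$ under $\av\cdot$, and let $k(t)=\log\av{e^{ty}}$. The shift in (\ref{eq:shift}) tilts the measure by $e^{t\chi(\bs s,\cdot)}$. For fixed $t$ we may drop $\chi_0$, at a cost of $o(1)$. The shifted variance then becomes $k''(t)$. The weight $1/Z_t(\bs s)$ becomes $e^{ty(\bs s)-k(t)}$, whose average is one. Thus $\E k''(0)=\E k''(t)+o(1)$ for every fixed $t$.

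Since $|y|\le1$, we have $0\le k''\le1$ and $\int_0^Tk''(t)\,dt=k'(T)\le1$. Integrating over $[0,T]$ gives $\limsup\E k''(0)\le1/T$ for every $T$. Hence $\E\av{y^2}=\E k''(0)\to0$, and so $\E\av{\chi^2}\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:gordon}]
Replace $S$ by an $\eta$-net of itself. This changes both expectations by $\mc O(\eta\sqrt n)$, and now $\log|S|\le2n\log(3/\eta)$. Let $\bs g\in\mathbb C^m$ be a further independent standard complex Gaussian vector. Fix $\beta>0$, put $b=\beta\sqrt n$, and define
\[
\bs z_t(\bs s)=\sqrt t\,\bs\Gamma\bs s+\sqrt{1-t}\,\bs g,\qquad
f(t)=\frac1b\,\E\log\sum_{\bs s\in S}\exp\Big(b\big(\sqrt{1-t}\,\re(\bs w^H\bs s)-\norm{\bs z_t(\bs s)}\big)\Big).
\]
Write $\av\cdot$ for the corresponding Gibbs average, and let $\bs u$ and $\bs u'$ be the unit vectors along $\bs z_t(\bs s)$ and $\bs z_t(\bs s')$.

The derivative of $\E\,\bs z_t(\bs s)\bs z_t(\bs s')^H$ in $t$ is $(\bs s'^H\bs s-1)\bs I$. It vanishes when $\bs s=\bs s'$, so the second derivatives of the norm, which are integrable, do not contribute. Gaussian integration by parts gives
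\[
f'(t)=-\frac b4\,\E\big\langle\re\big[(1-\bs s'^H\bs s)(1-\bs u^H\bs u')\big]\big\rangle
\le\frac b4\,\E\av{|\im(\bs s'^H\bs s)|}.
\]
The inequality holds because both factors have nonnegative real part and $|\im(\bs u^H\bs u')|\le1$.

For $t<1$, condition on $\bs\Gamma$ and $\bs g$, and apply Lemma~\ref{lem:real} with $\kappa=b\sqrt{(1-t)/2}$. The last expectation tends to zero. By bounded convergence, $f(1)\le f(0)+o(\sqrt n)$. On the other hand,
\[
f(1)\ge-\E\min_S\norm{\bs\Gamma\bs s},\qquad
f(0)\le-\E\norm{\bs g}+\E\max_S\re(\bs w^H\bs s)+\frac{\log|S|}{b},
\]
and $\E\norm{\bs g}\ge\sqrt m-1$. Divide by $\sqrt n$, and let $n\to\infty$, then $\beta\to\infty$, and then $\eta\to0$.
\end{IEEEproof}

\end{document}
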